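# Polynomial No-Survivor Bounds for Nonresonant Signed Random Networks in Dynamical Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the state-reversion and relative-state-reversion dynamics on a signed network whose links are sampled at random from a deterministic, time-varying environment. We assume that the environment is uniformly strongly connected with a fixed balance type, that each link has some randomness of its own, and that the weights satisfy an invertibility (nonresonance) condition. No stationarity is assumed. We prove that, almost surely, every node state (or every pairwise disagreement, according to the balance type) eventually stays within a factor $t^{2\Lambda}$ of the total disagreement. Its logarithm follows a deterministic curve up to $O(\sqrt{t\log t})$, and windows of $T$ slots determine its growth rate up to $\Lambda/T$. The constant $\Lambda$ is polynomial in the number of nodes and in the constants of the three assumptions. Under one further sampling assumption, any two nontrivial disagreement trajectories become proportional. These results rest on an anti-concentration inequality for products of independent, non-identically distributed matrices, with polynomial dependence on the dimension.

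**Keywords.** Signed networks, Random graphs, No-survivor property, Products of random matrices

## 1 Introduction

### 1.1 Motivation

Antagonistic links can make an averaging network polarize [6] or diverge [4]. Shi, Proutiere, Johansson, Baras and Johansson [1] asked which behaviors emerge when signed links are drawn at random from a graph that itself changes over time. They found sufficient conditions for convergence and for divergence, together with a *no-survivor property*: if the network state is unbounded, then every node, or every pairwise difference, is unbounded. These results were developed in [2, 3] and surveyed in [5].

Two basic questions remain. First, the no-survivor property concerns a limit superior. It allows a node to return to zero infinitely often, or to grow far more slowly than the others. Second, the sufficient conditions are far apart. For state reversion, convergence is proved in [1] for $\alpha+\beta\le 1/(n-1)$, while the divergence proof takes $\beta>16n^{n+1}$. In between there is no criterion, and a changing environment need not even have a Lyapunov exponent.

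Both questions turn on cancellation. Signed influences can cancel at a node, and growth accumulated in one period can be undone in the next. We show that random sampling makes large cancellations exponentially unlikely, with constants polynomial in the size of the network.

### 1.2 Contribution

Theorem 1 concerns independent, finitely valued, uniformly invertible matrices that do not transport any measure on subspaces almost deterministically. It bounds the probability that their product sends a given vector close to a given hyperplane.

We then verify this hypothesis for signed networks under the randomness, connectivity and nonresonance assumptions A1–A3 of Section 4. This gives the following results.

- Every node keeps pace with the whole network, up to a polynomial factor, at all large times (Theorem 2).
- One deterministic, almost additive function governs all nodes and all nontrivial initial states. It gives necessary and sufficient conditions for exponential convergence and exponential divergence (Theorem 3).
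- Periodic placements of negative links are within $\Lambda/T$ of any rule in which the signs co-evolve with the states after a delay $T$ (Corollary 1). Placement and co-evolution are the two directions proposed at the end of [1].
- If, in addition, empty and single-link configurations have probability bounded below, the initial state affects the long-run disagreement only through one scalar (Theorem 4).

The closest earlier results are on random matrix products. Guivarc'h [7] proved Hölder regularity of the stationary measure for identically distributed factors. For non-identical factors, Gorodetski and Kleptsyn [8] proved a law of large numbers with large deviation bounds, and a subspace avoidance statement without a rate. Gorodetski, Kleptsyn and Monakov proved Hölder bounds for balls [9] and a central limit theorem in dimension two [10]; see also [11]. The constants in [8, 9] come from compactness.

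For a fixed dimension, a version of Theorem 1 with unspecified constants could be derived from [9] by induction on the dimension of a subspace. The usual induction loses a constant factor in the exponent at each step, and hence an exponential factor overall. Quantitative estimates of a different kind, for gaps between exponents under continuous randomness, appear in [12]. We know of no earlier bound like Theorem 1, polynomial in the dimension, for discrete randomness, even with identically distributed factors.

Our hypothesis quantifies the "no deterministic images" condition of [8, 9]. The proof adapts three known devices: forward and backward martingales [13], the counting of rich flats in incidence geometry [14], and leave-one-out distance bounds [15].

### 1.3 Paper Organization

Section 2 defines the dynamics. Section 3 proves the inequality for matrix products, and Section 4 applies it to the two reversion models. Section 5 concludes.

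### Notations and Terminologies

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the operator norm, and $\chi_i$ for the $i$th coordinate vector. The orthogonal projection onto a subspace $V$ is $P_V$.

The set $\mathrm{Gr}_r$ of $r$-dimensional subspaces of a Euclidean space carries the metric
$$\mathrm d(U,V)=\|P_U-P_V\|=\max_{y\in U,\,|y|=1}\operatorname{dist}(y,V)\le1 .$$
An invertible $A$ acts on it with Lipschitz constant at most $\|A\|\|A^{-1}\|$. The image of a measure $\nu$ is written $A\nu$.

For $0<\theta\le1$, let $\mathcal L_\theta$ be the set of $\theta^{-1}$-Lipschitz functions $\mathrm{Gr}_r\to[0,1]$, and put
$$W_\theta(\nu,\nu')=\max_{f\in\mathcal L_\theta}\Big(\int f\,d\nu-\int f\,d\nu'\Big).$$
By Kantorovich–Rubinstein duality, this is the minimum of $\mathbb E\min\{1,\mathrm d(V,V')/\theta\}$ over couplings of $\nu$ and $\nu'$.

We use the Azuma–Hoeffding inequality in the following form. If $\ell$ martingale differences each lie conditionally in an interval of length $c$, their sum is at least $y>0$ with probability at most $\exp(-2y^2/(\ell c^2))$.

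## 2 Network Dynamics and Node Updates

### 2.1 Dynamic Signed Graphs

There are $n\ge3$ nodes. The environment at slot $t=0,1,\dots$ is a deterministic simple signed graph with link set $\mathcal E_t$. Links and signs may both change over time. Either all links are directed, as in [1], or all are bidirectional, as in [4].

### 2.2 Random Interactions

At slot $t$ a random set $S_t\subseteq\mathcal E_t$ of links is *active*. The sets $S_t$ are independent, with laws $\mu_t$. In [1], a link is active if it is sampled and the Bernoulli attention variable for its sign, $B_t$ or $D_t$, equals one.

### 2.3 Node Updates

Fix weights $\alpha,\beta>0$. An active link $e$ from $i$ to $j$ adds $a_e(\sigma_es_i(t)-s_j(t))$ to the state of node $j$, where
$$(a_e,\sigma_e)=\begin{cases}(\alpha,1)&\text{for a positive link,}\\ (\beta,-1)&\text{for a negative link under state reversion,}\\ (-\beta,1)&\text{for a negative link under relative-state reversion.}\end{cases}$$
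A bidirectional link acts in both directions.

Put $v_e=\sigma_e\chi_i-\chi_j$. Put $u_e=\chi_j$ for a directed link and $u_e=-v_e$ for a bidirectional link. Then
$$s(t+1)=M(S_t)s(t),\qquad M(S)=I+\sum_{e\in S}a_eu_ev_e^{\mathsf T}.\tag{1}$$

## 3 Products of Independent Matrices

### 3.1 Main Result

Let $X$ be a Euclidean space of dimension $N\ge2$. Let $A_0,A_1,\dots$ be independent random operators on $X$, each taking finitely many values. Assume $\|A_t\|,\|A_t^{-1}\|\le\kappa$, where $\kappa\ge3$. Write $\Phi(t',t)=A_{t'-1}\cdots A_t$.

**Definition 1.** Let $K\ge1$ be an integer and $\eta,\theta\in(0,1]$. The sequence is *$(K,\eta,\theta)$-scattering* if, for every $t$, every $1\le r<N$ and all probability measures $\nu_t,\dots,\nu_{t+K}$ on $\mathrm{Gr}_r$,
$$\sum_{\tau=t}^{t+K-1}\mathbb E\,W_\theta(A_\tau\nu_\tau,\nu_{\tau+1})\ge\eta .$$

**Theorem 1.** *Suppose the sequence is $(K,\eta,\theta)$-scattering, and put*
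$$\Lambda_0=C_0K^2N^4\eta^{-2}\log(\kappa/\theta),$$
*where $C_0$ is a sufficiently large absolute constant. Then for all unit vectors $x,w\in X$, all $h\ge1$ and all $t'-t\ge\Lambda_0h$,*
$$\mathbb P\big(|w^{\mathsf T}\Phi(t',t)x|\le e^{-\Lambda_0h}\,|\Phi(t',t)x|\big)\le e^{-h}.$$

### 3.2 Supporting Lemmas

The first lemma says that a prescribed subspace is rarely carried close to another prescribed subspace. If it were, the same path would be predictable from its past and from its future, and scattering makes the two predictions disagree.

**Lemma 1.** *Assume scattering. For an integer $j\ge1$ put*
$$\ell=jK,\qquad \varrho=\frac{\eta\theta\kappa^{-2\ell}}{4K},\qquad J=\frac{\eta^2j}{8K}.$$
*Then for all $t$, all $1\le r<N$ and all $U,U'\in\mathrm{Gr}_r$,*
$$\mathbb P\big(\mathrm d(\Phi(t+\ell,t)^{-1}U',U)\le\varrho\big)\le2e^{-J}.$$

*Proof.* Fix a window of $K$ slots. For each slot $\tau$ in it and each value $A$ of $A_\tau$, choose a function $\xi_\tau(\cdot,A)\in\mathcal L_\theta$. Define
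$$f_\tau(V)=\mathbb E\,\xi_\tau(A_\tau V,A_\tau),\qquad b_\tau(V)=\mathbb E\,\xi_\tau(V,A_\tau).$$
The quantity $\sum_\tau\big(\int f_\tau\,d\nu_\tau-\int b_\tau\,d\nu_{\tau+1}\big)$ is continuous and affine in each of the families $(\xi_\tau)$ and $(\nu_\tau)$. Both families range over compact convex sets, and the maximum over $(\xi_\tau)$ is the sum in Definition 1.

By the minimax theorem [16], one choice of $(\xi_\tau)$ makes this quantity at least $\eta$ for all $(\nu_\tau)$. Taking point masses gives
$$\sum_{\tau\text{ in the window}}\big(f_\tau(V_\tau)-b_\tau(V_{\tau+1})\big)\ge\eta\quad\text{for all subspaces }V_\tau\in\mathrm{Gr}_r.\tag{2}$$
Make such a choice in each of the $j$ consecutive windows of $[t,t+\ell)$.

Now put $V_\tau=\Phi(\tau,t)U$ and $V'_\tau=\Phi(t+\ell,\tau)^{-1}U'$, and consider
$$Y=\sum_{\tau=t}^{t+\ell-1}\big(\xi_\tau(V_{\tau+1},A_\tau)-f_\tau(V_\tau)\big),\qquad Y'=\sum_{\tau=t}^{t+\ell-1}\big(\xi_\tau(V'_{\tau+1},A_\tau)-b_\tau(V'_{\tau+1})\big).$$
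The terms of $Y$ are martingale differences in increasing time. Those of $Y'$ are martingale differences in decreasing time, since $V'_{\tau+1}$ depends only on matrices later than $A_\tau$. Each term lies conditionally in an interval of length one.

On the event in the lemma, $\mathrm d(V_\tau,V'_\tau)\le\kappa^{2\ell}\varrho=\eta\theta/(4K)$ for all $\tau$. The Lipschitz bounds and (2) then give
$$Y'-Y\ge j\eta-2\ell\,\frac{\eta}{4K}=\frac{j\eta}2 .$$
Hence $Y'\ge j\eta/4$ or $Y\le-j\eta/4$. By Azuma–Hoeffding, each has probability at most $e^{-J}$. ∎

The second lemma allows the dimension of the target subspace to increase without loss in the exponent.

**Lemma 2.** *Let $y$ be a random unit vector in $X$, let $1\le r<N$, and let $\rho,\rho',c>0$. Suppose that*
$$\mathbb P(\operatorname{dist}(y,V')\le\rho')\le \frac{c}{2N}\quad\text{for all }V'\in\mathrm{Gr}_{r-1}.$$
*Call $V\in\mathrm{Gr}_r$ rich if $\mathbb P(\operatorname{dist}(y,V)\le\rho)\ge c$. Then the rich subspaces are covered by at most $2c^{-r}$ closed balls of radius $2N\rho/\rho'$.*

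*Proof.* Take independent copies $y_1,\dots,y_r$ of $y$. Let $G$ be the event that each $y_i$ is at distance more than $\rho'$ from the span of the others. Let $E_V$ be the event that all $y_i$ are within $\rho$ of $V$.

Let $V$ be rich and put $q=\mathbb P(\operatorname{dist}(y,V)\le\rho)\ge c$. Conditioning on all but one of the copies gives
$$\mathbb P(E_V\setminus G)\le r\,q^{r-1}\frac{c}{2N}\le\frac{q^r}2 .$$
Thus $\mathbb P(E_V\cap G)\ge c^r/2$.

On $G$, the coefficients of any unit vector $\sum_ic_iy_i$ satisfy $|c_i|\le1/\rho'$. So on $E_V\cap G$, the span of the $y_i$ has dimension $r$ and lies within $N\rho/\rho'$ of $V$. Rich subspaces at mutual distances greater than $2N\rho/\rho'$ therefore give disjoint events $E_V\cap G$. A maximal such family has at most $2c^{-r}$ members, and these serve as centers. ∎

### 3.3 Proof of the Main Result

#### Proof of Theorem 1

Take $j=\lceil8KN\eta^{-2}(h+N\log(4N))\rceil$, with $\ell,\varrho,J$ as in Lemma 1. For $C_0$ large, $(N-1)\ell\le\Lambda_0h$. By conditioning on the earlier factors, we may assume $t'-t=(N-1)\ell$.

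For $0\le r<N$, let $y_r$ be the unit vector in the direction of $\Phi(t+r\ell,t)x$, and put
$$\rho_r=\frac12\Big(\frac{\varrho\,\kappa^{-2\ell}}{2N}\Big)^r,\qquad q_r=\sup_{V\in\mathrm{Gr}_r}\mathbb P(\operatorname{dist}(y_r,V)\le\rho_r).$$
We claim that
$$q_r\le(4N)^re^{-J/N}.\tag{3}$$
This holds for $r=0$, since $q_0=0$. Assume it for $r-1$, and put $c=2N(4N)^{r-1}e^{-J/N}$. We must show $q_r\le2c$, so we may assume $c\le1$.

Apply Lemma 2 to $y_{r-1}$ with $\rho'=\rho_{r-1}$ and $\rho=\kappa^{2\ell}\rho_r$. The covering radius is then $\varrho$.

Fix $V\in\mathrm{Gr}_r$ and let $\Psi=\Phi(t+r\ell,t+(r-1)\ell)$, which is independent of $y_{r-1}$. If $\operatorname{dist}(y_r,V)\le\rho_r$, then $\operatorname{dist}(y_{r-1},\Psi^{-1}V)\le\rho$. When $\Psi^{-1}V$ is not rich, the latter event has conditional probability less than $c$. By Lemmas 1 and 2, $\Psi^{-1}V$ is rich with probability at most $4c^{-r}e^{-J}$.

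Since $2e^{-J/N}\le c\le1$, we have $c^{r+1}\ge c^N\ge4e^{-J}$. Hence $q_r\le c+4c^{-r}e^{-J}\le2c$, which proves (3).

Take $r=N-1$ and $V=w^\perp$. Our choice of $j$ makes the right side of (3) at most $e^{-h}$. Finally, for $C_0$ large,
$$\log\frac1{\rho_{N-1}}\le N\Big(4jK\log\kappa+\log\frac{16NK}{\eta\theta}\Big)\le\Lambda_0h .\qquad∎$$

## 4 The Two Reversion Models

### 4.1 Main Results

We make three assumptions on the network (1). Write $S'\sim S$ if the two link sets are equal or differ in one link.

**A1 (randomness of links).** There is $p\in(0,1]$ such that for all $t$,
$$\sum_{S\subseteq\mathcal E_t}\ \min_{S'\subseteq\mathcal E_t,\ S'\sim S}\mu_t(S')\ge p .$$

**A2 (connectivity and balance type).** There are an integer $K\ge1$ and a vector $z\in\{0\}\cup\{-1,1\}^n$ with the following property. In every window of $K$ consecutive slots, the links form a strongly connected graph, and the common kernel of their forms $v_e^{\mathsf T}$ is $\mathbb Rz$.

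**A3 (nonresonance).** There is $\kappa\ge3$ with $\kappa^{-1}\le\alpha,\beta\le\kappa$ and the following property. Whenever $S\sim S'$ both have positive probability under some $\mu_t$, the matrix $\frac12(M(S)+M(S'))$ is invertible, and it and its inverse have norm at most $\kappa$.

**Remark 1.** Suppose that links are sampled independently with probabilities in $[p_*,p^*]\subset(0,1)$ and that the attention means are $b,d>0$, as in the no-survivor results of [1]. Then A1 holds with $p=bd\min\{p_*,1-p^*\}$. It also holds for gossip, where at most one link is active, if the empty set and each single link have probability at least $p$.

Under relative-state reversion, A2 is just uniform strong connectivity, with $z=(1,\dots,1)^{\mathsf T}$ and no restriction on the signs. Under state reversion, it covers two cases. If every window is unbalanced, then $z=0$; this includes the setting of [1, Theorem 3]. If all windows are balanced for the same partition, then $z$ encodes that partition.

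For each $n$, A3 holds with some $\kappa$ for all $(\alpha,\beta)$ outside finitely many algebraic curves, because each determinant involved is a polynomial equal to one at the origin. Under relative-state reversion with $\alpha\le1/(4n)$, the rows are diagonally dominant with margin $1/2$. So A3 holds for every $\beta$, with $\kappa$ polynomial in $n,\alpha^{-1},\beta,\beta^{-1}$. For gossip with nonresonant weights, $\kappa$ does not depend on $n$. In other cases $\kappa$ may grow faster than any polynomial in $n$.

Let $X=z^\perp$, which is $\mathbb R^n$ if $z=0$. Call $x(t)=P_Xs(t)$ the *disagreement*. Since $M(S)z=z$, we have $x(t+1)=A_tx(t)$, where
$$A_t=A(S_t),\qquad A(S)=I+\sum_{e\in S}a_e\bar u_ev_e^{\mathsf T}\ \text{ on }X,\qquad\bar u_e=P_Xu_e .$$
These operators inherit the bounds in A3.

A *reading* is a quantity $w^{\mathsf T}s(t)=w^{\mathsf T}x(t)$ with $w$ a fixed unit vector in $X$. If $z=0$, every node state $s_i(t)$ is a reading. If $z\ne0$, every difference $(z_is_i(t)-z_js_j(t))/\sqrt2$ with $i\neq j$ is a reading. Throughout this section,
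$$\Lambda=(nK\kappa/p)^C,$$
where $C$ is a sufficiently large absolute constant.

**Theorem 2 (No survivor).** *Assume A1–A3. Fix $s(0)\notin\mathbb Rz$ and a unit vector $w\in X$.*

*(i) For all $h\ge1$ and $t\ge\Lambda h$,*
$$\mathbb P\big(|w^{\mathsf T}s(t)|\le e^{-\Lambda h}|x(t)|\big)\le e^{-h}.$$

*(ii) Almost surely, for all large $t$,*
$$t^{-2\Lambda}|x(t)|\le|w^{\mathsf T}s(t)|\le|x(t)| .$$

In particular, if the disagreement grows faster than every polynomial, then every reading tends to infinity in absolute value.

The next theorem identifies the growth. Put $L(t',t)=\mathbb E\log\|\Phi(t',t)\|$, which depends only on the environment and sampling laws in $[t,t')$.

**Theorem 3 (Growth law).** *Assume A1–A3, and fix $s(0)\notin\mathbb Rz$.*

*(i) For all $t\le t'\le t''$,*
$$0\le L(t'',t')+L(t',t)-L(t'',t)\le\Lambda .$$

*(ii) For all $t\ge1$ and $y>0$,*
$$\mathbb P\Big(\Big|\log\frac{|x(t)|}{|x(0)|}-L(t,0)\Big|\ge\Lambda+y\Big)\le2\exp\Big(-\frac{2y^2}{\Lambda^2t}\Big).$$

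*(iii) For each unit vector $w\in X$, almost surely,*
$$\log|w^{\mathsf T}s(t)|=L(t,0)+O(\sqrt{t\log t}).$$

Let $\gamma_+$ and $\gamma_-$ be the upper and lower limits of $L(t,0)/t$. By (ii), the disagreement vanishes exponentially fast almost surely if and only if $\gamma_+<0$. In that case the increments of $s(t)$ are summable, so $s(t)$ converges to a multiple of $z$. By (iii), each reading diverges exponentially fast almost surely if and only if $\gamma_->0$.

By (i), for all $T,k\ge1$,
$$0\le\frac1{kT}\sum_{j<k}L((j+1)T,jT)-\frac{L(kT,0)}{kT}\le\frac\Lambda T .$$
Thus windows of length $\Lambda/\varepsilon$ determine both rates to accuracy $\varepsilon$, however the environment varies within A1–A3.

**Remark 2.** Without A3, growth can be an exponentially long transient. Take relative-state reversion with $\alpha=1/n$ and $\beta=100/n$. Let the environment alternate between the complete positive digraph and the complete negative digraph, with arcs active independently with probability $1/4$.

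Except with probability exponentially small in $n$, all in-degrees in a slot are at most $0.3n$, and any two nodes share at least $n/20$ in-neighbors. The spread $\max_is_i-\min_is_i$ is then multiplied by at least $0.4$ in a positive slot and by at least $6$ in a negative slot. So with high probability it grows for exponentially many slots. Yet almost surely some positive slot activates every arc, which produces exact consensus.

We now let the signs respond to the states. A *placement* is a signed graph together with a sampling law. Fix a finite family of placements, each satisfying A1–A3 with $K=1$ and with common $z,p,\kappa$. Let $\gamma_T^{\max}$ and $\gamma_T^{\min}$ be the largest and smallest values of $L(T,0)/T$ over sequences of $T$ placements.

**Corollary 1.** *Let $s(0)\notin\mathbb Rz$. Suppose the placement at slot $t$ is chosen from this family by any rule that depends only on $t$, $s(0)$ and the active sets up to slot $t-T$. Then almost surely every limit point of $t^{-1}\log|x(t)|$ lies in*
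$$[\gamma_T^{\min}-\Lambda/T,\ \gamma_T^{\max}].$$
*Each endpoint is attained to within $\Lambda/T$ by a deterministic schedule of period $T$.*

The last result needs one more assumption. It holds in both sampling schemes of Remark 1.

**A4.** There is $p_0>0$ such that $\mu_t(S)\ge p_0$ for all $t$ and all $S\subseteq\mathcal E_t$ with $|S|\le1$.

**Theorem 4 (Proportional trajectories).** *Assume A1–A4. Let $s(t)$ and $s'(t)$ be driven by the same active sets, from two fixed initial states outside $\mathbb Rz$. Then there is a real random variable $c_\infty\ne0$ such that, for each unit vector $w\in X$,*
$$\lim_{t\to\infty}\frac{w^{\mathsf T}s'(t)}{w^{\mathsf T}s(t)}=c_\infty\quad\text{almost surely.}$$

### 4.2 Supporting Lemmas

Assumptions A1–A3 are in force, and $N=\dim X\ge2$. We use $|\bar u_e|,|v_e|\le\sqrt2$ throughout.

The first lemma says that no proper subspace can pass through a window without being affected by some link.

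**Lemma 3.** *Fix a window $[t,t+K)$ and sets $S_\tau\subseteq\mathcal E_\tau$ of positive probability, and put $\hat A_\tau=A(S_\tau)$. For any $1\le r<N$ and any $V_t,\dots,V_{t+K}\in\mathrm{Gr}_r$,*
$$\sum_{\tau=t}^{t+K-1}\Big(\mathrm d(\hat A_\tau V_\tau,V_{\tau+1})+\sum_{e\in\mathcal E_\tau}|P_{V_\tau}v_e|\operatorname{dist}(\bar u_e,\hat A_\tau V_\tau)\Big)>\delta:=\frac1{45\kappa n^4}.$$

*Proof.* Suppose the sum is at most $\delta$. For a unit vector $y\in V_\tau$,
$$y=\hat A_\tau y-\sum_{e\in S_\tau}a_e\bar u_e\,(v_e^{\mathsf T}y).$$
Hence $\mathrm d(V_\tau,\hat A_\tau V_\tau)$ is at most $\kappa$ times the inner sum at time $\tau$. All the subspaces $V_\tau$ and $\hat A_\tau V_\tau$ are therefore within $\kappa\delta$ of $V=V_t$.

With $P=P_V$ and $\delta'=1/(3n^2)$, every link of the window consequently satisfies
$$|Pv_e|\,|(I-P)\bar u_e|\le\delta+4\kappa\delta\le\delta'^2 .$$
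Call $e$ *inner* if $|(I-P)\bar u_e|\le\delta'$. A link that is not inner has $|Pv_e|\le\delta'$.

If $f$ is inner and $e$ is not, then
$$|v_e^{\mathsf T}u_f|=|v_e^{\mathsf T}\bar u_f|\le2\sqrt2\,\delta'<1 .$$
This number is an integer, so it vanishes. For directed links, it is nonzero when $e$ leaves the node that $f$ enters. For bidirectional links, it is nonzero when $e$ and $f$ share exactly one node. By connectivity and $n\ge3$, either all links are inner or none is.

If none is inner, any unit vector $y\in V$ satisfies
$$|v_e^{\mathsf T}y|\le\delta'\quad\text{for all links }e\text{ of the window}.\tag{4}$$
If all are inner, any unit vector $y\in X$ orthogonal to $V$ satisfies $|u_e^{\mathsf T}y|\le\delta'$ for all $e$. For directed links this bounds every coordinate of $y$ by $\delta'$, which is impossible. For bidirectional links it is again (4).

It remains to exclude (4) for a unit vector $y\in X$. Take a spanning tree of the underlying undirected graph. Define $\zeta\in\{-1,1\}^n$ by $\zeta_1=1$ and $v_e^{\mathsf T}\zeta=0$ on the tree. Then $|y_j-y_1\zeta_j|\le(n-1)\delta'$ for all $j$.

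If $z\ne0$, then $\zeta=\pm z$ is orthogonal to $y$, so $1\le|y-y_1\zeta|\le n^{3/2}\delta'<1$. If $z=0$, some link has $|v_e^{\mathsf T}\zeta|=2$. This gives $|y_1|\le n\delta'$, and so $|y|\le2n^{3/2}\delta'<1$. Both are contradictions. ∎

Next we describe the effect of switching one link.

**Lemma 4.** *Let $S$ and $S'$ have positive probability under $\mu_t$ and differ exactly in the link $e$. Put $A=A(S)$, $g=A^{-1}A(S')$ and $\varphi(V)=\mathrm d(V,g^2V)$. Then for every $V\in\mathrm{Gr}_r$,*
$$\sum_{k\ge0}\varphi(g^{2k}V)\le\pi,\qquad |P_Vv_e|\operatorname{dist}(\bar u_e,AV)\le\kappa^8\varphi(V).$$

*Proof.* Write $v=v_e$. We have $g=I+\omega v^{\mathsf T}$ with $\omega=\pm a_eA^{-1}\bar u_e\neq0$. Put $\lambda=1+v^{\mathsf T}\omega$. Then $(1+\lambda)/2$ is an eigenvalue of $A^{-1}\cdot\frac12(A+A(S'))$, so A3 gives $|1+\lambda|\ge2\kappa^{-2}$. Also
$$g^{2k}=I+c_k(1+\lambda)\,\omega v^{\mathsf T},\qquad c_k=\sum_{i<k}\lambda^{2i}.$$

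Both claims are trivial if $v\perp V$. Otherwise put $U=V\cap v^\perp$ and $y=P_Vv/|P_Vv|$. Then
$$g^{2k}V=U\oplus\mathbb R(y+c_k\omega'),\qquad\omega'=(1+\lambda)(v^{\mathsf T}y)(I-P_U)\omega .$$
The vectors $y+c_k\omega'$ are nonzero and orthogonal to $U$, and they move monotonically along a ray. The angles between consecutive ones sum to at most $\pi$, which proves the first claim.

For the second, $|g^2y|\le\kappa^4$ gives
$$\kappa^4\varphi(V)\ge\operatorname{dist}(g^2y,V)=|1+\lambda|\,|P_Vv|\operatorname{dist}(\omega,V).$$
Combine this with $\operatorname{dist}(\omega,V)\ge\kappa^{-2}\operatorname{dist}(\bar u_e,AV)$. ∎

**Lemma 5.** *The sequence $(A_t)$ is $(K,\eta,\theta)$-scattering, where*
$$m=\Big\lceil\frac{2\pi\kappa^8n^2K}{\delta}\Big\rceil,\qquad\eta=\frac{p\,\delta}{10\kappa^8n^4m},\qquad\theta=\kappa^{-20m}.$$

*Proof.* Fix a window and measures $\nu_\tau$ on $\mathrm{Gr}_r$. Put
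$$\Delta_\tau(S)=W_\theta(A(S)\nu_\tau,\nu_{\tau+1}),\qquad m_\tau(S)=\min_{S'\sim S}\mu_\tau(S').$$
Each set is adjacent to at most $n^2$ sets, itself included. Summing over $S$ with $m_\tau(S)>0$, we get
$$\sum_Sm_\tau(S)\max_{S'\sim S}\Delta_\tau(S')\le n^2\,\mathbb E\Delta_\tau(S_\tau).$$
By A1 there is therefore a deterministic set $\hat S_\tau$ with $m_\tau(\hat S_\tau)>0$ and
$$\hat\Delta_\tau:=\max_{S'\sim\hat S_\tau}\Delta_\tau(S')\le\frac{n^2}p\,\mathbb E\Delta_\tau(S_\tau).\tag{5}$$

Put $\hat A_\tau=A(\hat S_\tau)$. Fix $e\in\mathcal E_\tau$, and take $g$ and $\varphi$ from Lemma 4 for the set $\hat S_\tau$ and the link $e$. For $0\le i\le2m$, the function $\varphi\circ g^i\circ\hat A_\tau^{-1}$ has Lipschitz constant at most $(1+\kappa^8)\kappa^{4i+2}\le\theta^{-1}$. It thus belongs to $\mathcal L_\theta$.

The measures $\hat A_\tau\nu_\tau$ and $\hat A_\tau g\,\nu_\tau$ are both within $\hat\Delta_\tau$ of $\nu_{\tau+1}$. Hence
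$$\Big|\int\varphi\circ g^{i+1}\,d\nu_\tau-\int\varphi\circ g^i\,d\nu_\tau\Big|\le2\hat\Delta_\tau .$$
Averaging $\varphi\circ g^{2k}$ over $0\le k<m$ and using Lemma 4, we obtain
$$\int|P_Vv_e|\operatorname{dist}(\bar u_e,\hat A_\tau V)\,d\nu_\tau(V)\le\kappa^8\Big(\frac\pi m+4m\hat\Delta_\tau\Big).$$

Joining optimal couplings into a Markov chain gives random subspaces $V_\tau$ with laws $\nu_\tau$ and $\mathbb E\,\mathrm d(\hat A_\tau V_\tau,V_{\tau+1})\le\hat\Delta_\tau$. Taking expectations in Lemma 3 yields
$$\delta\le\frac{\pi\kappa^8n^2K}m+5\kappa^8n^2m\sum_\tau\hat\Delta_\tau .$$
The first term is at most $\delta/2$. By (5), $\sum_\tau\mathbb E\Delta_\tau(S_\tau)\ge\eta$. ∎

Theorem 1 therefore applies to the network. Both $\eta^{-1}$ and $\log\theta^{-1}$ are polynomial in $nK\kappa/p$, so for $C$ large,
$$9\Lambda_0\log\kappa\le\Lambda .$$

**Lemma 6.** *For all $t\le t'$ and every unit vector $x\in X$,*
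$$L(t',t)-7\Lambda_0\log\kappa\le\mathbb E\log|\Phi(t',t)x|\le L(t',t).$$

*Proof.* Put $D=\log\|\Phi(t',t)\|-\log|\Phi(t',t)x|\ge0$. For $h\ge1$, let $\ell=\lceil\Lambda_0h\rceil$. If $\ell>t'-t$, then $D\le2\ell\log\kappa$ surely.

Otherwise let $w$ be a top right singular vector of $B=\Phi(t',t+\ell)$. It is independent of $\Phi(t+\ell,t)$. By Theorem 1, with probability at least $1-e^{-h}$,
$$|\Phi(t',t)x|\ge\|B\|\,|w^{\mathsf T}\Phi(t+\ell,t)x|\ge\|B\|e^{-\Lambda_0h}\kappa^{-\ell}.$$
Also $\|\Phi(t',t)\|\le\|B\|\kappa^\ell$. In both cases $\mathbb P(D>5\Lambda_0h\log\kappa)\le e^{-h}$. Integrating gives $\mathbb ED\le7\Lambda_0\log\kappa$. ∎

For Theorem 4, put $G(A)=2\log\|A\|-\log\|\wedge^2A\|\ge0$. This is the logarithm of the ratio of the two largest singular values of $A$.

**Lemma 7.** *Assume also A4. For every $R$ there is $T$ such that $\mathbb E\,G(\Phi(t+T,t))\ge R$ for all $t$.*

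*Proof.* **Step 1.** Let $\mathcal E$ be the link set of a window. We show that $G$ is unbounded on products of the operators $A(\{e\})$, $e\in\mathcal E$. It suffices to obtain a rank-one operator as a limit of scalar multiples of such products.

The operator $A(\{e\})$ fixes $v_e^\perp$ and has one further eigenvalue $\lambda_e=1+a_ev_e^{\mathsf T}u_e\neq1$. By A3 and A4, $\lambda_e\ne-1$. If some $|\lambda_e|>1$, its normalized powers suffice. Otherwise the powers of each operator converge to a projection.

For a directed link from $i$ to $j$, this projection is induced by the map that replaces $s_j$ by $\sigma_es_i$. If $z=0$, applying these maps outward along a directed spanning tree gives rank one. If $z\ne0$, omit the link into one leaf. The resulting map has rank two on $\mathbb R^n$ and fixes $z$, so it induces rank one on $X$.

For bidirectional links the projections are orthogonal. The $v_e$ span $X$, so we may choose $N-1$ independent ones. Powers of the product of the corresponding projections converge to the projection onto a line [17].

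**Step 2.** There are finitely many possible link sets of a window. In a sufficiently long interval, one of them therefore occurs in as many disjoint windows as we wish. We can realize any chosen product from Step 1 by activating one link in each of these windows and nothing else.

So for every $R'$ there is $\ell$ with the following property. Over any $\ell$ consecutive slots, the product $H$ satisfies $G(H)\ge R'$ with probability at least $p_0^\ell$.

**Step 3.** Let $\Psi$ be the product over $\ell_0=\lceil2\Lambda_0\rceil$ consecutive slots, and let $B,B'$ be fixed invertible operators. Apply Theorem 1 with $h=2$ to top singular vectors of $B'$ and $B$. With probability at least $1-e^{-2}$,
$$\|B\Psi B'\|\ge e^{-2\Lambda_0}\kappa^{-\ell_0}\|B\|\|B'\| .$$
Since $\|\wedge^2\cdot\|$ is submultiplicative, on this event
$$G(B\Psi B')\ge G(B)+G(B')-C_1,\tag{6}$$
with $C_1$ independent of $B$, $B'$ and $R'$.

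Now take a long interval made of blocks of length $\ell$, separated and flanked by buffers of length $\ell_0$. Use enough blocks that, with probability at least $1/2$, some block has $G\ge R'$.

Condition on all blocks, and then on all buffers except the two adjacent to the first successful block. These two buffers keep their original laws. Two applications of (6) show that the whole product has $G\ge R'-2C_1$ with conditional probability at least $1-2e^{-2}>1/2$. As $G\ge0$, its expectation is at least $(R'-2C_1)/4$. Choose $R'$ large. ∎

### 4.3 Proofs of the Main Results

#### Proof of Theorem 2

Part (i) follows from Theorem 1 and Lemma 5. For (ii), take $h=2\log t$ in (i) and apply the Borel–Cantelli lemma. ∎

#### Proof of Theorem 3

(i) The lower bound is submultiplicativity of the norm. For the upper bound, choose a unit vector $x$ at which $\Phi(t',t)$ attains its norm. Condition on $\Phi(t',t)$ and apply Lemma 6 on $[t',t'')$ to the direction of $\Phi(t',t)x$.

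(ii) Let $Z_\tau$ be the conditional expectation of $\log|x(t)|$ given $S_0,\dots,S_{\tau-1}$. By Lemma 6,
$$Z_\tau=\log|x(\tau)|+L(t,\tau)-\epsilon_\tau,\qquad0\le\epsilon_\tau\le7\Lambda_0\log\kappa .$$
Given $S_0,\dots,S_{\tau-1}$, the variable $Z_{\tau+1}$ therefore lies in an interval of length $2\log\kappa+7\Lambda_0\log\kappa\le\Lambda$. Apply Azuma–Hoeffding to $Z_t-Z_0$, and use the displayed formula at $\tau=0$.

(iii) Take $y=\Lambda\sqrt{t\log t}$ in (ii), apply Borel–Cantelli, and use Theorem 2(ii). ∎

#### Proof of Corollary 1

The placements used in $[kT,(k+1)T)$ are determined by the history before slot $kT$. By Lemma 6, the conditional mean of $\log|x((k+1)T)|-\log|x(kT)|$ lies in $[T\gamma_T^{\min}-\Lambda,\ T\gamma_T^{\max}]$. These increments are bounded, so the strong law for martingales gives the first claim. Applying the same argument to the periodic repetition of a maximizing or minimizing sequence gives the second. ∎

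#### Proof of Theorem 4

Take $T$ from Lemma 7 with $R=2\Lambda+1$, and put $\Phi_j=\Phi((j+1)T,jT)$. Let $\vartheta_t$ be the sine of the angle between $x(t)$ and $x'(t)=P_Xs'(t)$. Then
$$\log\vartheta_{kT}\le\sum_{j<k}\log\|\wedge^2\Phi_j\|-\log\frac{|x(kT)|}{|x(0)|}-\log\frac{|x'(kT)|}{|x'(0)|}.$$
Apply the strong law to the first sum, and Theorem 3(i) and (ii) to the other terms. Almost surely, the right side is at most
$$-\sum_{j<k}\big(\mathbb E\,G(\Phi_j)-2\Lambda\big)+o(k)\le-k+o(k).$$
Between multiples of $T$, the sine changes by a bounded factor. Thus $\vartheta_t$ tends to zero exponentially fast.

Write $x'(t)=c_tx(t)+y(t)$ with $y(t)\perp x(t)$. For large $t$ we have $c_t\ne0$ and $|y(t)|\le2\vartheta_t|c_t||x(t)|$. Applying $A_t$ gives
$$|c_{t+1}-c_t|\le\kappa^2\frac{|y(t)|}{|x(t)|}\le2\kappa^2\vartheta_t|c_t| .$$
Since $\sum_t\vartheta_t<\infty$, the sequence $c_t$ has a finite nonzero limit $c_\infty$. Finally, Theorem 2(ii) gives
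$$\Big|\frac{w^{\mathsf T}s'(t)}{w^{\mathsf T}s(t)}-c_t\Big|\le2|c_t|\,\vartheta_t\,t^{2\Lambda}\longrightarrow0 .\qquad∎$$

## 5 Conclusions

Under A1–A3, a signed random network grows or decays as a whole. Each reading follows the total disagreement up to a polynomial factor, and the growth rate is determined by windows whose length is polynomial in $n$, $K$, $\kappa$ and $1/p$. Under A4, the pattern of disagreement also forgets the initial state.

Several cases are not settled here. The criteria concern exponential behavior, and do not decide convergence when $\gamma_+=0$. Assumption A2 excludes state-reversion environments that alternate between balanced and unbalanced windows. The rate in Theorem 4 is not claimed to be polynomial, and we have not optimized the exponent $C$.
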